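# A short convergence proof for the generalized central paths in linearly constrained convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Liao, Sun, and Zhu [*SIAM J. Optim.*, 28 (2018), pp. 1183–1204] defined generalized central paths by an ordinary differential equation (ODE) system with a scaling exponent in $[\frac12,1)$. For a smooth linearly constrained convex program that has an optimal solution, they proved that the path from any interior feasible point exists for all time and converges to an optimal solution of maximal support. We give a short, self-contained proof of this theorem. The path is constructed as a curve of minimizers, and one matrix identity shows that this curve is the only solution of the ODE system. Boundedness, optimality, and convergence then follow from a single inequality. No potential function, bound on scaled projections, or existence or continuation theorem for ODEs is used. The objective function need only be convex and continuous on the feasible set and $C^2$ where the sign constraints hold strictly. The proof also identifies the limit point.

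**Key words.** generalized central path, convex programming, interior point method, ordinary differential equation

**AMS subject classifications.** 90C25, 90C51, 37N40

## 1. Introduction

We study the convex program

$$
\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x_i\ge0,\ \ i=1,\dots,k,
$$

in the variable $x\in\mathbb R^n$, with $1\le k\le n$ and a matrix $A\in\mathbb R^{m\times n}$ of rank $m$. As in [9], we write

$$
\mathbb R^n_{k++}=\{x\mid x_1,\dots,x_k>0\},\qquad
\mathcal P^+=\{x\mid Ax=b,\ x_1,\dots,x_k\ge0\},\qquad
\mathcal P^{++}=\mathcal P^+\cap\mathbb R^n_{k++}.
$$

Gilbert, Gonzaga, and Karas [5] showed that the logarithmic central path of (P) can fail to converge even when $f$ is infinitely differentiable. In response, Qian, Liao, Sun, and Zhu [9] introduced the *generalized central paths*. These are the solutions, with values in $\mathbb R^n_{k++}$, of the ODE system

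$$
\frac{dx}{dt}=-\left[\gamma_1I_n+tDP_{AD}D\nabla^2f(x)\right]^{-1}DP_{AD}D\nabla f(x),\qquad x(t_0)=x^0\in\mathcal P^{++},\tag{1}
$$

where $\gamma_1>0$, $\frac12\le\gamma_2<1$, $t_0>0$, and

$$
D=\operatorname{diag}(x_1^{\gamma_2},\dots,x_k^{\gamma_2},1,\dots,1),\qquad
P_{AD}=I_n-DA^T(AD^2A^T)^{-1}AD.
$$

Their main result [9, Theorems 6, 7, 15, and 18–20] is as follows. Suppose that the convex function $f$ is $C^3$ on $\{x\mid x_1,\dots,x_k\ge0\}$ and that (P) has an optimal solution. Then, for every $x^0\in\mathcal P^{++}$,

- **(i)** the system (1) has a unique solution on $[t_0,+\infty)$, and this solution stays in $\mathcal P^{++}$;
- **(ii)** the solution converges to an optimal solution of (P);
- **(iii)** no optimal solution has more positive components among $x_1,\dots,x_k$ than the limit has.

The optimal set may be unbounded, and strict complementarity is not assumed.

The proof in [9], which is the only complete one we know, uses ten lemmas. A local solution of (1) is first bounded by means of a potential function. It is then continued to infinity using a uniform bound on $(AD^2A^T)^{-1}AD^2$ from [11]. Convergence is obtained by comparing two potential functions, and (iii) requires a further boundary estimate.

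A different approach to such trajectories is to describe their points as minimizers. Adler and Monteiro [1] did this for affine scaling trajectories in linear programming. Iusem, Svaiter, and da Cruz Neto [7] and Alvarez, Bolte, and Brahic [2, section 3.3] did it for Hessian gradient flows with a linear objective. In [2] the description presupposes global existence of the flow, which is proved separately by a continuation argument. Convergence of central paths for general barriers is also treated in [7].

The observation closest to this paper is in [9, section 1]: the system (1) arises by differentiating the optimality conditions of a barrier problem with suitable linear terms. It is remarked there that the method of [7] gives convergence for $x^0$ on the primal central path, once existence, uniqueness, and boundedness are known. It is also pointed out that the barrier may fail to attain its minimum, contrary to a hypothesis of [7].

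We prove all of (i)–(iii) from the minimization problem, with no prior analysis of the ODE system. Three observations make the proof short.

1. The barrier need not have a minimizer, but the barrier *plus $t_0f$* always has one, namely $x^0$. This supplies all the compactness required.
2. One lemma on minimizers serves twice. On the feasible set it gives an interior path for all $t\ge t_0$, and on the optimal set it gives (iii).
3. Multiplication by one explicit matrix turns (1) into an exact derivative. The same identity shows that the inverse in (1) exists.

The tools themselves are classical. Lemma 3 combines standard arguments about level sets and essentially smooth functions [10, sections 8 and 26]. Its boundary argument has a recent counterpart for entropic regularization of bounded linear programs in [6]. Passing between a parametrized equation and an ODE goes back to Davidenko [4]. The inequality in section 3 is the usual selection argument for Tikhonov regularization; see Attouch [3]. We prove each of these steps directly. Beyond elementary calculus, convexity, and compactness, only the implicit function theorem is invoked.

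Below, $\|\cdot\|$ is the Euclidean norm, $\Omega^*$ is the optimal set of (P), and $B(x)=\{i\le k\mid x_i>0\}$. We fix an $n\times(n-m)$ matrix $Z$ whose columns form a basis of $\ker A$.

Section 2 constructs the path and proves (i). Section 3 shows that its cluster points are optimal. Section 4 proves (ii) and (iii), and section 5 contains closing remarks.

## 2. Properties of the generalized central paths

We fix $\gamma_1,\gamma_2,t_0,x^0$ as in (1). All results are proved under the next two assumptions, which are implied by those of [9].

**Assumption 1.** *The sets $\mathcal P^{++}$ and $\Omega^*$ are nonempty.*

**Assumption 2.** *The function $f$ is convex and continuous on $\mathcal P^+$, and is $C^2$ on $\mathbb R^n_{k++}$.*

Adding a constant to $f$ changes neither (1) nor $\Omega^*$, so we take the optimal value to be zero. Thus $f\ge0$ on $\mathcal P^+$, with equality exactly on the closed convex set $\Omega^*$.

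Put $\theta(0)=0$ and, for $s>0$,

$$
\theta(s)=
\begin{cases}
s\ln s&\text{if }\gamma_2=\frac12,\\[1mm]
-\dfrac{s^{2-2\gamma_2}}{(2-2\gamma_2)(2\gamma_2-1)}&\text{if }\frac12<\gamma_2<1.
\end{cases}
$$

In both cases $\theta$ is continuous and strictly convex on $[0,+\infty)$, and

$$
\theta''(s)=s^{-2\gamma_2}\quad(s>0),\qquad \lim_{s\downarrow0}\frac{\theta(s)}s=-\infty.\tag{2}
$$

Let $h(x)=\sum_{i\le k}\theta(x_i)+\frac12\sum_{i>k}x_i^2$, so that $\nabla^2h=D^{-2}$ on $\mathbb R^n_{k++}$. For $t>0$ define

$$
F_t(x)=\gamma_1h(x)-c^Tx+tf(x),\qquad c=\gamma_1\nabla h(x^0)+t_0\nabla f(x^0).\tag{3}
$$

Up to a constant, $\gamma_1h(x)-c^Tx$ is a barrier of the form [9, (7)–(8)]. Each $F_t$ is continuous and strictly convex on $\mathcal P^+$. Since $\nabla F_{t_0}(x^0)=0$, the point $x^0$ is the only minimizer of $F_{t_0}$ on $\mathcal P^+$.

**Lemma 3.** *Let $t\ge t_0$, and let $C\subseteq\mathcal P^+$ be nonempty, closed, and convex. Then the sublevel sets of $F_t$ in $C$ are compact, and $F_t$ has a unique minimizer $u$ on $C$. Moreover, $B(y)\subseteq B(u)$ for every $y\in C$.*

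*Proof.* By compactness, there is a $\delta>0$ such that $F_{t_0}(x)\ge F_{t_0}(x^0)+\delta$ for all $x\in\mathcal P^+$ with $\|x-x^0\|=1$. Using $f\ge0$ and then convexity along segments starting at $x^0$, we get

$$
F_t(x)\ge F_{t_0}(x)\ge F_{t_0}(x^0)+\delta\|x-x^0\|\qquad\text{for }x\in\mathcal P^+,\ \|x-x^0\|\ge1.
$$

Hence the sublevel sets are compact and a minimizer $u$ exists. It is unique by strict convexity.

Suppose that $y\in C$ and $y_j>0=u_j$ for some $j\le k$. The function $g(x)=F_t(x)-\gamma_1\theta(x_j)$ is convex on $\mathcal P^+$, being the sum of the remaining terms of (3). For $0<\varepsilon<1$ we therefore have

$$
0\le\frac{F_t(u+\varepsilon(y-u))-F_t(u)}{\varepsilon}\le g(y)-g(u)+\gamma_1\frac{\theta(\varepsilon y_j)}{\varepsilon}.
$$

By (2), the right-hand side tends to $-\infty$ as $\varepsilon\downarrow0$, a contradiction. $\square$

For $t\ge t_0$, let $p(t)$ be the minimizer of $F_t$ on $\mathcal P^+$. Then $p(t_0)=x^0$, and Lemma 3 with $y=x^0$ gives $p(t)\in\mathcal P^{++}$. Define the $C^1$ map $G:(0,+\infty)\times\mathbb R^n_{k++}\to\mathbb R^n$ by

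$$
G(t,x)=\begin{pmatrix}\gamma_1(Ax-b)\\ Z^T\nabla F_t(x)\end{pmatrix}.
$$

The set $\mathcal P^{++}$ is open in the affine space $\{x\mid Ax=b\}$. So a point of $\mathcal P^{++}$ minimizes the convex function $F_t$ on $\mathcal P^+$ exactly when $Z^T\nabla F_t$ vanishes there. In other words,

$$
G(t,x)=0\iff x=p(t)\qquad(t\ge t_0,\ x\in\mathbb R^n_{k++}).\tag{4}
$$

The partial derivatives of $G$ are

$$
G_x=\begin{pmatrix}\gamma_1A\\ Z^T(\gamma_1D^{-2}+t\nabla^2f)\end{pmatrix},\qquad
G_t=\begin{pmatrix}0\\ Z^T\nabla f\end{pmatrix}.
$$

To connect them with (1), we introduce the $n\times n$ matrices

$$
M=DP_{AD}D,\qquad K=\gamma_1I_n+tM\nabla^2f,\qquad T=\begin{pmatrix}A\\ Z^TD^{-2}\end{pmatrix}.
$$

In this notation (1) reads $\dot x=-K^{-1}M\nabla f$.

**Lemma 4.** *For $t>0$ and $x\in\mathbb R^n_{k++}$,*

$$
TK=G_x,\qquad TM\nabla f=G_t.\tag{5}
$$

*If $x\in\mathcal P^{++}$, then $G_x$, $T$, and $K$ are nonsingular.*

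*Proof.* From $M=D^2-D^2A^T(AD^2A^T)^{-1}AD^2$ and $AZ=0$ we obtain $AM=0$ and $Z^TD^{-2}M=Z^T$. That is,

$$
TM=\begin{pmatrix}0\\Z^T\end{pmatrix},
$$

which gives (5).

Let $x\in\mathcal P^{++}$ and $G_xv=0$. The first block gives $v=Zw$ for some $w$. Multiplying the second block by $w^T$ gives

$$
\gamma_1\|D^{-1}v\|^2+t\,v^T\nabla^2f(x)v=0.
$$

The second term is nonnegative, because $f$ is convex on $\mathcal P^+$ and $x+sv\in\mathcal P^+$ for small $|s|$. Hence $v=0$. Thus $G_x$ is nonsingular, and so are its square factors $T$ and $K$. $\square$

The two lemmas yield statement (i).

**Theorem 5.** *The curve $p:[t_0,+\infty)\to\mathcal P^{++}$ solves (1). Every solution of (1) on an interval with left endpoint $t_0$ coincides with $p$ on that interval.*

*Proof.* Fix $t_1\ge t_0$. At $(t_1,p(t_1))$ the map $G$ vanishes and $G_x$ is nonsingular. The implicit function theorem gives a $C^1$ curve $q$ in $\mathbb R^n_{k++}$, defined near $t_1$, with $G(t,q(t))=0$. By (4), $q(t)=p(t)$ for all $t\ge t_0$ near $t_1$. Hence $p$ is $C^1$, and Lemma 4 gives

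$$
\dot p=-G_x^{-1}G_t=-(TK)^{-1}TM\nabla f=-K^{-1}M\nabla f.
$$

Conversely, if $x(t)$ solves (1), then (5) gives

$$
\frac d{dt}G(t,x(t))=T\,(K\dot x+M\nabla f)=0.
$$

So $G(t,x(t))=G(t_0,x^0)=0$, and $x(t)=p(t)$ by (4). $\square$

From now on we write $x(t)$ for $p(t)$. The next statement recovers the descent property [9, Theorem 17]. It is included for completeness and is not used in the proof of (i)–(iii).

**Theorem 6.** *If $x^0\in\Omega^*$, then $x(t)\equiv x^0$. Otherwise $f(x(t))$ is strictly decreasing.*

*Proof.* An optimal $x^0$ minimizes both terms of $F_t=F_{t_0}+(t-t_0)f$, which proves the first claim.

In general, $G_x\dot x+G_t=0$ gives $\dot x\in\ker A$, and then $\nabla f^T\dot x=-\dot x^T(\gamma_1D^{-2}+t\nabla^2f)\dot x$. This is negative unless $\dot x=0$. If $\dot x(t_1)=0$, then $Z^T\nabla f(x(t_1))=0$. In that case $x(t_1)$ is optimal and $G(t_0,x(t_1))=G(t_1,x(t_1))=0$. By (4), $x^0=x(t_1)\in\Omega^*$. $\square$

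## 3. Optimality of the cluster points

We now compare the minimizer $x(t)$ with an arbitrary optimal solution.

**Theorem 7.** *The path $x(t)$ is bounded. Each of its cluster points as $t\to+\infty$ belongs to $\Omega^*$ and minimizes $F_{t_0}$ on $\Omega^*$.*

*Proof.* For $y\in\Omega^*$ and $t>t_0$, the inequality $F_t(x(t))\le F_t(y)$ reads

$$
F_{t_0}(x(t))+(t-t_0)f(x(t))\le F_{t_0}(y).\tag{6}
$$

Since $f(x(t))\ge0$ and $F_{t_0}(x(t))\ge F_{t_0}(x^0)$, it follows that

$$
F_{t_0}(x(t))\le F_{t_0}(y),\qquad 0\le f(x(t))\le\frac{F_{t_0}(y)-F_{t_0}(x^0)}{t-t_0}.
$$

The first inequality and Lemma 3 show that the path is bounded. By continuity, every cluster point $\bar x\in\mathcal P^+$ satisfies $f(\bar x)=0$ and $F_{t_0}(\bar x)\le F_{t_0}(y)$ for all $y\in\Omega^*$. $\square$

## 4. Convergence of the generalized central paths

Statements (ii) and (iii) follow by applying Lemma 3 to the optimal set.

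**Theorem 8.** *Under Assumptions 1 and 2, the solution of (1) converges as $t\to+\infty$ to*

$$
\hat x=\operatorname*{arg\,min}_{y\in\Omega^*}\ \{\gamma_1h(y)-c^Ty\},\tag{7}
$$

*where $c$ is given by (3). Moreover, $B(y)\subseteq B(\hat x)$ for every $y\in\Omega^*$. In particular, no optimal solution has more positive components among $x_1,\dots,x_k$ than $\hat x$.*

*Proof.* On $\Omega^*$ the function in (7) equals $F_{t_0}$. By Lemma 3 with $C=\Omega^*$ and $t=t_0$, it has a unique minimizer $\hat x$, and $B(y)\subseteq B(\hat x)$ for all $y\in\Omega^*$. By Theorem 7, the path is bounded and has no cluster point other than $\hat x$. Hence $x(t)\to\hat x$. $\square$

This completes the proof of (i)–(iii).

A small example shows why compactness is drawn from $F_{t_0}$ rather than from the barrier alone. Minimize $x_1$ subject to $x_2=0$ and $x_1\ge0$, with $\gamma_1=1$, $\gamma_2=\frac34$, $t_0=3$, and $x^0=(1,0)^T$. On the feasible set the barrier is

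$$
\gamma_1h(x)-c^Tx=-4\sqrt{x_1}-x_1,
$$

which is unbounded below. Nevertheless, $F_t(x)=-4\sqrt{x_1}+(t-1)x_1$ has compact sublevel sets there for every $t\ge3$. Its minimizer has $x_1(t)=4/(t-1)^2$. This solves $\dot x_1=-x_1^{3/2}$ with $x_1(3)=1$, which is the first equation of (1) for these data.

## 5. Concluding remarks

The convergence theorem of [9] rests on three elementary facts: the minimizer property in Lemma 3, the identity (5), and the comparison (6). The argument treats all exponents $\frac12\le\gamma_2<1$ together, and it shows the role of each end of this range. The condition $\gamma_2<1$ makes $\theta$ finite and continuous at zero, so that optimal solutions on the boundary can be used in (6). The condition $\gamma_2\ge\frac12$ gives $\theta$ an infinite slope at zero, which keeps the path interior and makes the support of its limit maximal.

The proof uses no third derivatives of $f$ and no derivatives on the boundary. Formula (7) also specifies which optimal solution is reached from a given starting point.
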